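# Entanglement Path Selection and Qubit Allocation with Near-Optimal Regret via Staged Adversarial Group Neural Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum data network (QDN) delivers qubits over entangled pairs created by a chain of unreliable links. In every time slot, a user must pick a path and divide quantum memory among its links, while the success rates are unknown and an attacker disables some paths. Huang, Wang and Xu modeled this task as an adversarial group neural bandit and proved regret $O(T^{3/4}\sqrt{\log T})$ over $T$ slots. We lower their bound to $O(\sqrt T\log T)$ and show that the cost of learning and the cost of attacks are additive. Against an oblivious attacker who disables at most $k$ paths per slot, our algorithm has regret $\tilde O(\sqrt{\tilde dT}+\sqrt{kT})$ with high probability. Here $\tilde d$ is the total effective dimension, and capacities may change arbitrarily over time. The result allows paths to share a neural network and extends to benchmarks that switch paths. A version with larger dimension dependence holds against adaptive attackers. Lower bounds for linear rewards show that both terms are necessary up to logarithmic factors.

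## I. Introduction

Quantum data networks connect quantum computers by teleportation, which consumes an entangled pair shared by the two endpoints. Over long distances, this pair is assembled from short entanglement links along a path of repeaters. Each link succeeds only with some probability. Assigning more qubits to a link raises that probability but leaves fewer qubits for its neighbors, so the path and the allocation have to be chosen together.

Huang, Wang and Xu [1] studied this choice when success rates are unknown, capacities fluctuate, and paths come under attack. Their algorithm, EXPNeuralUCB, selects a path with EXP3 and an allocation with NeuralUCB. Its regret bound is $O(T^{3/4}\sqrt{\log T})$, with a hidden factor proportional to the effective dimension. A sharper analysis of that algorithm with the same tuning cannot help: it explores uniformly at rate $T^{-1/4}\sqrt{\log T}$, so a permanently attacked path already causes regret of this order.

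An optimal bound faces a statistical obstacle. The tightest confidence intervals for regression require the sampled inputs to be independent of the observed noise. A path selector that reacts to outcomes breaks this independence, because it determines which allocations can be sampled next.

We remove the obstacle by assigning each slot at random to one of about $\log_2T$ stages. A stage scores an allocation by a *lower* confidence bound from the preceding stage, plus a bonus that ignores its own outcomes. Thus no stage reacts to its own noise, and yet the score is optimistic on average over the stage. The contributions are as follows.

- We give an algorithm, EXPStagedUCB, that improves the main theorem of [1] to $O(\sqrt T\log T)$. The guarantee holds with high probability for the realized number of successes, including against adaptive attackers.
- Against oblivious attackers, the regret is $\tilde O(\sqrt{\tilde dT}+\sqrt{kT\log|\Pi|})$ relative to any finite class $\Pi$ of path schedules. The learning term does not involve $k$ or $\Pi$, and the attack term does not involve $\tilde d$.
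- We prove a lower bound $\Omega\big(\sqrt{T\sum_r d_r\log N_r}\big)$ for paths with $d_r$-dimensional linear rewards and $N_r$ allocations. It holds even with fixed capacities and no attacks.

## II. Related Work

**Entanglement Routing.** Many routing protocols optimize throughput for known link probabilities [3], [4]. Bell et al. [5] study adversarial route learning with EXP3. The joint problem of learning routes and allocations under attack, including the model used below, is due to [1].

**Multi-armed Bandits.** Adversarial group bandits were introduced for linear rewards in [2]. The neural version [1] combines EXP3 [6] with NeuralUCB [7]. We know of no later improvement stated for this model, but two general methods give square-root regret in parts of it.

First, with fixed arm sets and oblivious attacks, the model is an adversarial linear or kernel bandit. The bounds of [8], [9] then give regret $\tilde O(\sqrt{\tilde dT})$ against the best fixed arm. They do not cover changing capacities, under which the benchmark's arm changes too.

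Second, one can corral one learner per path [10]. For $R$ paths with $d$-dimensional linear rewards, the base learners of [11] lead to expected regret $\tilde O(d\sqrt{RT})$. This approach multiplies the learning cost by $\sqrt R$ even when all paths share one parameter. In that case, with polynomially many arms and oblivious attacks, our bound is $\tilde O(\sqrt{(d+k)T})$, where $k\le R$.

Without attacks, square-root dependence on dimension is achieved by SupLinRel and its descendants [12]–[14]. We borrow their principle of hiding a sample's outcome from the rule that collects it. Their arm-elimination rule does not extend directly to paths, since a path with a low success rate may be best once attacks are counted. Jin [15] shows that their rate is unattainable when arm sets depend arbitrarily on the history.

Our stages resemble the doubling epochs of FALCON [16], but they run concurrently and need no distributional assumption on arm sets. Feeding optimistic estimates to exponential weights appears in [17]. Our path selector is a variant of EXP4-IX [18], and the replacement of $R$ by $k$ follows the sparse-loss analysis of [19]. The new ingredient is the staged score (6) and its optimism on average.

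For a single linear bandit with changing arm sets, nearly tight lower bounds are given in [20]. Such bounds do not automatically add up over paths, because rejecting a path can be much cheaper than finding its best arm [21]. See also [22] on estimating optimal values. Our lower bound uses the soft-covering idea of channel resolvability [23] to make rejection expensive.

## III. Background

*1) Quantum Teleportation:* Two nodes that share an entangled pair can transfer a data qubit by a local measurement and a classical message. An attacker can spoil the transfer by interfering with either the qubit or the message.

*2) Entanglement Swapping:* A repeater entangled with each of two neighbors can perform a measurement that entangles the neighbors directly. Repeating this operation joins the endpoints of a path.

*3) Quantum Data Network:* Nodes have limited memory and links have limited channels. These limits determine which allocations are feasible in a slot.

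## IV. System Model

### A. Network Architecture

A source and a destination are joined by a set $\mathcal R$ of $R$ candidate paths. In slot $t$, the feasible allocations on path $r$ form a finite nonempty set $\mathcal X_r^t$. These sets are arbitrary. They are fixed before play and revealed one slot at a time.

An allocation $x$ on an unattacked path $r$ succeeds with unknown probability $h_r(x)\in[0,1]$. The motivating example is $h_r(x)=\prod_{e\in r}\big(1-(1-p_e)^{x_e}\big)$, but we do not assume this form.

### B. Problem Formulation

In slot $t=1,\dots,T$, the attacker chooses $a^t\in\{0,1\}^{\mathcal R}$, where a zero marks an attacked path. There are at most $k$ zeros, for a known $k\in\{1,\dots,R\}$. Taking $k=R$ imposes no restriction, and the attackers simulated in [1] have $k=1$.

Simultaneously, the learner chooses $r^t$ and $x^t\in\mathcal X^t_{r^t}$. It then observes $a^t(r^t)$ and a Bernoulli outcome $Y^t$ with conditional mean $a^t(r^t)h_{r^t}(x^t)$.

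An *oblivious* attacker fixes all attacks before play. An *adaptive* attacker may use everything that happened before slot $t$. Both may know the success rates and all arm sets.

**Objective:** The learner seeks to maximize $\sum_tY^t$.

## V. Algorithm Design

This section defines the regret, describes the neural representation, and presents the algorithm and its guarantees. All proofs are in the Appendix.

### A. Adversarial Group Neural Bandits

Paths are groups, and a pair $z=(r,x)$ is an arm. Write $h(z)=h_r(x)$ and $z^t=(r^t,x^t)$.

**Optimal Benchmark.** Let $\xi_r^t$ maximize $h_r$ on $\mathcal X_r^t$. A *schedule* is a sequence $\pi\in\mathcal R^T$. Given a known finite class $\Pi$ of schedules, the benchmark follows the best one in hindsight and allocates optimally in every slot.

**Regret.** Define
$$
\mathrm{Regret}_\Pi(T)=\max_{\pi\in\Pi}\sum_{t=1}^Ta^t(\pi^t)\,h_{\pi^t}(\xi^t_{\pi^t})-\sum_{t=1}^TY^t. \tag{1}
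$$
If $\Pi$ consists of the $R$ constant schedules and the attack sequence is fixed, the expectation of (1) is the regret in [1].

### B. Function Approximation via Neural Network

Partition the paths into *clusters*, with one network per cluster. In [1], each path is its own cluster. A single shared network is also allowed. Suppose that cluster $b$ offers at most $N_b$ arms in each slot.

We use the ReLU networks of depth $L$ and width $m$ from [1], [7], with the same random initialization. As in [7], arms are encoded as unit vectors whose two halves agree. Let $H_b$ be the neural tangent kernel (NTK) matrix of the distinct arms of cluster $b$, and let $\mathbf h_b$ list their success rates. The usual assumptions are
$$
H_b\succeq\lambda_0I\succ0,\qquad 2\,\mathbf h_b^\top H_b^{-1}\mathbf h_b\le S_b^2, \tag{2}
$$
with $S_b$ known. Let $\bar H_b$ be the NTK matrix in which each arm appears once for every slot offering it. For a regularization parameter $\lambda>0$, the effective dimension is
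$$
\tilde d_b=\frac{\log\det(I+\bar H_b/\lambda)}{\log(1+TN_b/\lambda)}.
$$

The feature $\phi(z)$ is the gradient of the cluster's network with respect to its weights at initialization, divided by $\sqrt m$. We fit the linearized network by ridge regression, as in the NeuralUCB$_0$ variant of [7]. The analysis needs only the property
$$
h(z)=\langle\phi(z),\theta_b\rangle\ \text{ for all arms of cluster }b,\qquad\|\theta_b\|\le S_b. \tag{3}
$$
It therefore covers linear rewards as well. Let $\Gamma_b$ be the largest value of $\log\det\big(I+\lambda^{-1}\sum_z\phi(z)\phi(z)^\top\big)$ over lists containing at most one arm of cluster $b$ from each slot.

### C. EXPStagedUCB

Fix $\delta\in(0,1)$ and set
$$
J=\lceil\log_2(T+1)\rceil,\qquad \iota=\log(8JRT/\delta),\qquad\kappa=\iota+\log|\Pi|.
$$
For stages $i=1,\dots,J$, put
$$
q_i=\frac{2^{i-1}}{2^J-1},\qquad\bar T_i=2q_iT+\iota,\qquad\eta_i=\sqrt{\frac{\kappa}{k\bar T_i}}.
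$$
Use $\nu_b=\log N_b$ against an oblivious attacker, and $\nu_b=\infty$ against an adaptive one.

**Arm Selection:** Stage $i$ keeps a matrix $V_{i,b}$ and a vector $u_{i,b}$ for each cluster. For an arm $z$ in cluster $b$, define
$$
\sigma_i(z)=\Big(\sqrt\lambda S_b+\sqrt{\min\{\log\det(V_{i,b}/\lambda),\nu_b\}+\iota}\Big)\,\|\phi(z)\|_{V_{i,b}^{-1}}. \tag{4}
$$
Its width and lower confidence bound are
$$
w_i(z)=\min\{1,\sigma_i(z)\},\qquad l_i(z)=\operatorname{clip}_{[0,1]}\big(\phi(z)^\top V_{i,b}^{-1}u_{i,b}-\sigma_i(z)\big). \tag{5}
$$
With $l_0\equiv0$, stage $i$ uses the score
$$
U_i(z)=l_{i-1}(z)+4w_i(z)\in[0,5]. \tag{6}
$$
This score does not involve $u_{i,b}$. A superscript $t$ denotes a value at the start of slot $t$.

**Group Selection:** Each stage runs its own exponential weights over $\Pi$. It values path $r$ at
$$
F_i^t(r)=\max_{x\in\mathcal X_r^t}U_i^t(r,x)
$$
if the path is unattacked, and at zero otherwise. The weight update uses the attack indicator and does not use $Y^t$.

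**Variable Update:** Only the stage drawn in a slot is updated. Its regression data grow only if the chosen path was unattacked.

**Algorithm 1: EXPStagedUCB**

Initialize $V_{i,b}=\lambda I$, $u_{i,b}=0$ and $W_i(\pi)=1$ for all $i,b,\pi$. In each slot $t$:

1. Draw a stage $i=i^t$ from $(q_1,\dots,q_J)$, independently of the past.
2. Draw $r^t$ from $P^t(r)=\sum_{\pi:\pi^t=r}W_i(\pi)\big/\sum_\pi W_i(\pi)$.
3. Play $x^t\in\arg\max_{x\in\mathcal X^t_{r^t}}U_i^t(r^t,x)$, breaking ties by a fixed rule. Observe $a^t(r^t)$ and $Y^t$.
4. With $y(r)=F_i^t(r)/5$, set
$$
\hat\ell(r)=1-y(r)+\frac{\mathbf 1\{r=r^t\}(1-a^t(r))\,y(r)}{P^t(r)+\eta_i},
$$
and multiply each $W_i(\pi)$ by $\exp(-\eta_i\hat\ell(\pi^t))$.
5. If $a^t(r^t)=1$, add $\phi(z^t)\phi(z^t)^\top$ to $V_{i,b}$ and $Y^t\phi(z^t)$ to $u_{i,b}$, where $b$ is the cluster of $r^t$.

The algorithm does not need to know the effective dimensions. For the benchmark of [1], it stores $R$ weights per stage.

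### D. Regret Analysis

The first lemma connects the neural assumptions to (3). It follows from [7].

**Lemma 1.** Suppose (2) holds and $m$ exceeds a suitable polynomial in $T$, $\max_bN_b$, $L$, $1/\lambda_0$ and $\log(R/\delta)$. With probability at least $1-\delta$ over the initialization, (3) holds and
$$
\Gamma_b\le\tfrac32\,\tilde d_b\log(1+TN_b/\lambda)\quad\text{for every }b.
$$

From now on, the features are fixed and satisfy (3). Let $T_i$ be the number of slots assigned to stage $i$, and define
$$
\bar\alpha_b=\sqrt\lambda S_b+\sqrt{\min\{\Gamma_b,\nu_b\}+\iota},\qquad B=\sum_b\bar\alpha_b^2\,\Gamma_b.
$$

**Lemma 2.** With probability at least $1-3JRTe^{-\iota}$, for all stages $i$, slots $t$ and arms $z$ offered in slot $t$,
$$
h(z)-2w_i^t(z)\le l_i^t(z)\le h(z).
$$

**Lemma 3.** On the event of Lemma 2, every arm $z$ offered in slot $t$ satisfies
$$
\sum_{i=1}^Jq_iU_i^t(z)\ge h(z)-\frac1T,\qquad U_i^t(z)\le h(z)+4w_i^t(z)\quad\text{for all }i.
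$$

**Lemma 4.** For every stage $i$,
$$
\sum_{t:i^t=i}a^t(r^t)\,w_i^t(z^t)\le\sqrt{2BT_i}.
$$

**Lemma 5.** For each stage $i$, with probability at least $1-2e^{-\iota}$, all $\pi\in\Pi$ satisfy
$$
\sum_{t:i^t=i}\Big(a^t(\pi^t)F_i^t(\pi^t)-\sum_rP^t(r)a^t(r)F_i^t(r)\Big)\le\frac{10\kappa}{\eta_i}+15k\eta_iT_i.
$$

**Theorem 1.** Assume (3). Take $\nu_b=\log N_b$ if the attacker is oblivious and $\nu_b=\infty$ if it is adaptive. With probability at least $1-\delta$, EXPStagedUCB satisfies
$$
\mathrm{Regret}_\Pi(T)\le25\sqrt{BT}+130\sqrt{kT(\iota+\log|\Pi|)}+J^2\iota. \tag{7}
$$
Under the conditions of Lemma 1, inequality (7) and the bound on $\Gamma_b$ hold together with probability at least $1-2\delta$.

**Remark:** Take one network per path, constant schedules, $k=R$ and $\delta=1/T$. If all parameters other than $T$ are treated as constants, as in Theorem 1 of [1], the expected regret is $O(\sqrt T\log T)$ against either kind of attacker.

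The table shows the other dependences. It treats $\lambda S_b^2$ as constant, assumes $\tilde d_b\ge1$, and omits logarithms of $T$, $R$, $N_b$ and $1/\delta$. The last row uses $|\Pi|\le(RT)^{M+1}$.

| Networks | Attacker | Benchmark | Regret |
|---|---|---|---|
| One per path | Oblivious | Fixed path | $\sqrt{T\sum_r\tilde d_r}$ |
| One per path | Adaptive | Fixed path | $\sqrt{T\sum_r\tilde d_r^{\,2}}$ |
| Shared | Oblivious | Fixed path | $\sqrt{\tilde dT}+\sqrt{kT}$ |
| Shared | Oblivious | At most $M$ switches | $\sqrt{\tilde dT}+\sqrt{(M+1)kT}$ |

The next theorem shows that the sum over clusters and the factor $\log N_b$ in $B$ are needed simultaneously.

**Theorem 2.** There are absolute constants $c,d_0>0$ with the following property. Let $d_r\ge d_0$ and $d_r^5\le N_r\le e^{d_r}$ for every path. Put $\Lambda=\sum_rd_r\log N_r$, and let $T\ge\Lambda^3$.

There exist time-invariant sets $\mathcal X_r\subset\mathbb R^{d_r}$, each with at most $N_r$ vectors of norm at most $\sqrt5$, for which the following holds. For every learner, there are rewards $h_r(x)=\langle x,\theta_r\rangle\in[\frac14,\frac34]$ with $\|\theta_r\|\le2$ such that, with no attacks, the expected regret against the best fixed path is at least $c\sqrt{\Lambda T}$.

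**Remark:** On these instances, $\lambda=1$ gives $\Gamma_r\le d_r\log(1+5T)$. Hence the oblivious bound in Theorem 1 is optimal up to a factor $O(\log(RT))$. When $N_r=\lfloor e^{d_r}\rfloor$, so is the adaptive bound. These optimality statements concern the class (3), and not the NTK of a particular architecture.

The attack term is also needed. For $2\le k\le T$, let $h=1$ on $k$ paths and $h=0$ on the others, which is a one-dimensional shared model. Attacks on those $k$ paths realize any $k$-armed bandit with binary rewards, forcing regret $\Omega(\sqrt{kT})$ [6]. Repeating this on $M+1$ segments gives $\Omega(\sqrt{(M+1)kT})$ against $M$ switches, provided $(M+1)k\le T$.

## VI. Conclusion

Path selection and qubit allocation under attack admit square-root regret, with separate terms for learning and for attacks. The argument rests on a score that is optimistic on average while remaining independent of the outcomes it collects.

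Against adaptive attackers, our bound is linear in the effective dimension, and we have shown this to be tight only for exponentially large arm sets. Whether square-root dependence is possible with polynomially many changing arms remains open. Our results are theoretical, and the constants have not been optimized.

## Appendix

### A. Proof of Lemma 1

Fix a cluster with $n\le TN_b$ distinct arms. Let $\Phi$ have their features as rows, and put $K=\Phi\Phi^\top$. By [7, Lemma B.1], if $m=\Omega(L^6\log(nL/\delta')/\varepsilon^4)$, then $\|K-H_b\|_F\le n\varepsilon$ with probability at least $1-\delta'$.

Take $\varepsilon=\lambda_0/(2n)$ and $\delta'=\delta/R$. Then $\frac12H_b\preceq K\preceq\frac32H_b$. The vector $\theta_b=\Phi^\top K^{-1}\mathbf h_b$ satisfies $\Phi\theta_b=\mathbf h_b$ and
$$
\|\theta_b\|^2=\mathbf h_b^\top K^{-1}\mathbf h_b\le S_b^2.
$$

Repeating rows and columns preserves the matrix inequality. So the Gram matrix $\bar K$ of all offered arms satisfies $\bar K\preceq\frac32\bar H_b$, and
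$$
\Gamma_b\le\log\det(I+\bar K/\lambda)\le\tfrac32\log\det(I+\bar H_b/\lambda).
$$
The last step uses $\log(1+\frac32s)\le\frac32\log(1+s)$. A union bound over clusters completes the proof. ∎

### B. Proof of Lemma 2

Fix a stage $i$, a cluster $b$ and a slot $t$, and write $V=V_{i,b}^t$. Sums over $s$ below range over the slots stored in $V$. With $\varepsilon^s=Y^s-h(z^s)$ and $\zeta=\sum_s\varepsilon^s\phi(z^s)$,
$$
\phi(z)^\top V^{-1}u^t_{i,b}-h(z)=\phi(z)^\top V^{-1}\zeta-\lambda\phi(z)^\top V^{-1}\theta_b. \tag{8}
$$
Since $V\succeq\lambda I$, the last term has absolute value at most $\sqrt\lambda S_b\|\phi(z)\|_{V^{-1}}$.

*Any attacker.* The noise is conditionally $\frac12$-sub-Gaussian. The arm, and whether its sample will be stored, are determined before the outcome. The self-normalized inequality [24, Theorem 1] therefore gives, with probability at least $1-e^{-\iota}$ and for all $t$,
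$$
\|\zeta\|_{V^{-1}}^2\le\tfrac14\log\det(V/\lambda)+\tfrac12\iota.
$$
By Cauchy–Schwarz,
$$
|\phi(z)^\top V^{-1}\zeta|\le\sqrt{\log\det(V/\lambda)+\iota}\;\|\phi(z)\|_{V^{-1}}. \tag{9}
$$
The total failure probability over stages and clusters is at most $JRe^{-\iota}$.

*Oblivious attacker.* Generate outcomes as $Y^t=a^t(r^t)\mathbf 1\{\omega^t\le h(z^t)\}$, with independent uniform variables $\omega^t\in[0,1]$. Condition on the attacks, all stage labels, and the random seeds used in step 2. Let $\mathcal G_i$ be generated by $\{\omega^s:i^s<i\}$.

We claim that, at every time, the scores, weights, matrices and actions of stage $i$ are $\mathcal G_i$-measurable, while $u_{i,b}$ is $\mathcal G_{i+1}$-measurable. This follows by induction on time, simultaneously for all stages:

- The score $U_i$ uses only the matrices of stages $i-1$ and $i$ and the vectors $u_{i-1,b}$.
- The action and the updates of $W_i$ and $V_{i,b}$ use only these scores, the current weights and matrices, and the conditioned variables.
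- The update of $u_{i,b}$ additionally uses one $\omega^t$ with $i^t=i$.

Thus, given $\mathcal G_i$, the slots and arms stored by stage $i$ are deterministic. Their noise variables are independent and centered, each with range of length one. Moreover,
$$
\sum_s\big(\phi(z)^\top V^{-1}\phi(z^s)\big)^2\le\|\phi(z)\|^2_{V^{-1}}.
$$
Hoeffding's inequality gives
$$
|\phi(z)^\top V^{-1}\zeta|\le\sqrt{\log N_b+\iota}\;\|\phi(z)\|_{V^{-1}} \tag{10}
$$
except with probability at most $2e^{-\iota}/N_b$. Summing over stages, slots, clusters and offered arms gives at most $2JRTe^{-\iota}$.

For either attacker, the absolute value of (8) is now at most $\sigma_i^t(z)$. The quantity clipped in (5) therefore lies in $[h(z)-2\sigma_i^t(z),h(z)]$. Hence
$$
\max\{0,h(z)-2\sigma_i^t(z)\}\le l_i^t(z)\le h(z).
$$
Since $h(z)\le1$, the left side is at least $h(z)-2w_i^t(z)$. ∎

### C. Proof of Lemma 3

Omit $t$ and $z$. The upper bound follows from $l_{i-1}\le h$. For the lower bound, Lemma 2 and $q_{i+1}=2q_i$ give
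$$
\sum_{i=1}^Jq_iU_i\ge\sum_{i=2}^Jq_i(h-2w_{i-1})+4\sum_{i=1}^Jq_iw_i=(1-q_1)h+4q_Jw_J.
$$
Finally, $q_1\le1/T$ and $h\le1$. ∎

### D. Proof of Lemma 4

Suppose stage $i$ stores $n_b$ samples in cluster $b$. For each, let $s_t=\|\phi(z^t)\|^2_{(V_{i,b}^t)^{-1}}$. Storing that sample multiplies $\det V_{i,b}$ by $1+s_t$, so
$$
\sum_t\min\{1,s_t\}\le2\sum_t\log(1+s_t)\le2\Gamma_b.
$$
Since $\bar\alpha_b\ge1$, we have $w_i^t(z^t)^2\le\bar\alpha_b^2\min\{1,s_t\}$. The squared widths of all samples stored by stage $i$ therefore sum to at most $2B$. Cauchy–Schwarz and $\sum_bn_b\le T_i$ give the claim. ∎

### E. Proof of Lemma 5

Write $\eta=\eta_i$. In a slot of stage $i$, condition on the past, the attack vector and the stage label. Drop the slot index and put
$$
\beta(r)=(1-a(r))y(r),\qquad\ell(r)=1-y(r)+\beta(r),\qquad\bar\ell=\sum_rP(r)\ell(r).
$$
Then $\ell(r)=1-a(r)y(r)$, $\beta(r)\in[0,1]$ and $\sum_r\beta(r)\le k$. Direct calculation gives
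$$
\sum_rP(r)\,\mathbb E\hat\ell(r)=\bar\ell-\sum_r\frac{\eta P(r)\beta(r)}{P(r)+\eta}\ge\bar\ell-\eta k
$$
and
$$
\sum_rP(r)\,\mathbb E\hat\ell(r)^2\le2+2\sum_r\frac{P(r)^2\beta(r)^2}{(P(r)+\eta)^2}\le4k.
$$
Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we obtain
$$
\mathbb E\sum_rP(r)e^{-\eta\hat\ell(r)}\le\exp(-\eta\bar\ell+3k\eta^2). \tag{11}
$$

Next, if $P(r)>0$, the inequality $s/(1+s)\le\log(1+s)$ gives
$$
\frac{\eta\beta(r)}{P(r)+\eta}\le\frac{\eta\beta(r)}{P(r)+\eta\beta(r)}\le\log\Big(1+\frac{\eta\beta(r)}{P(r)}\Big).
$$
Consequently,
$$
\mathbb E\,e^{\eta(\hat\ell(r)-\ell(r))}\le(1+\eta\beta(r))e^{-\eta\beta(r)}\le1. \tag{12}
$$
This applies to $r=\pi^t$ for every $\pi\in\Pi$, because all weights are positive.

The sum on the left of (11) is the factor by which the total weight changes. Thus (11) and (12) define nonnegative supermartingales, which we hold constant in slots of other stages. Let $W$ be the final total weight, and let sums range over slots of stage $i$. By Markov's inequality, except with probability $e^{-\iota}+|\Pi|e^{-\kappa}=2e^{-\iota}$,
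$$
\log W\le\kappa-\eta\sum_t\bar\ell^t+3k\eta^2T_i,
\qquad
\eta\sum_t\big(\hat\ell^t(\pi^t)-\ell^t(\pi^t)\big)\le\kappa\quad\text{for all }\pi.
$$
Since $\log W\ge-\eta\sum_t\hat\ell^t(\pi^t)$, it follows that
$$
\sum_t\big(\bar\ell^t-\ell^t(\pi^t)\big)\le2\kappa/\eta+3k\eta T_i.
$$
Multiplying by five proves the lemma. ∎

### F. Proof of Theorem 1

The regret is at most $T$, so assume $T\ge J^2\iota$. Because $\sum_i\sqrt{q_i}\le1+\sqrt2$,
$$
\sum_i\sqrt{\bar T_i}\le\sqrt{2T}(1+\sqrt2)+J\sqrt\iota\le(3+\sqrt2)\sqrt T. \tag{13}
$$
Also, $\mathbb Ee^{T_i}\le e^{2q_iT}$. Hence $T_i\le\bar T_i$ for all $i$, except with probability $Je^{-\iota}$.

Put $G^t(r)=a^t(r)F^t_{i^t}(r)$ and $\bar G^t=\sum_rP^t(r)G^t(r)$. For $\pi\in\Pi$, define
$$
D^t_\pi=\Big(a^t(\pi^t)\sum_iq_iF_i^t(\pi^t)-G^t(\pi^t)\Big)+\big(\bar G^t-G^t(r^t)\big)+\big(a^t(r^t)h(z^t)-Y^t\big).
$$
Given the past and $a^t$, the three terms have mean zero, by the draws of $i^t$, $r^t$ and $Y^t$ respectively. Also, $|D_\pi^t|\le11$. Azuma's inequality and a union bound give
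$$
\sum_tD_\pi^t\le11\sqrt{2\kappa T}\quad\text{for all }\pi\in\Pi,
$$
except with probability $e^{-\iota}$.

These events and those of Lemmas 2 and 5 fail with total probability at most $(3JRT+3J+1)e^{-\iota}\le\delta$. Suppose they all hold. Lemma 3 gives
$$
h_{\pi^t}(\xi^t_{\pi^t})\le\sum_iq_iF_i^t(\pi^t)+\frac1T,
\qquad
F^t_{i^t}(r^t)=U^t_{i^t}(z^t)\le h(z^t)+4w^t_{i^t}(z^t).
$$
Therefore
$$
a^t(\pi^t)h_{\pi^t}(\xi^t_{\pi^t})-Y^t\le\frac1T+D_\pi^t+\big(G^t(\pi^t)-\bar G^t\big)+4a^t(r^t)w^t_{i^t}(z^t).
$$

Sum over $t$ and apply Lemmas 4 and 5 with $T_i\le\bar T_i$. This yields
$$
\mathrm{Regret}_\Pi(T)\le1+11\sqrt{2\kappa T}+\big(25\sqrt{k\kappa}+4\sqrt{2B}\big)\sum_i\sqrt{\bar T_i}.
$$
Now use (13), together with $4\sqrt2(3+\sqrt2)<25$ and $1+11\sqrt2+25(3+\sqrt2)<130$. This proves (7). The last assertion follows from Lemma 1. ∎

### G. Proof of Theorem 2

We first construct an arm set on which the presence of a good arm is hard to detect.

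**Lemma 6.** Let $d$ exceed an absolute constant, let $d^5\le N\le e^{d/200}$, and let $0<\epsilon\le1/(d\log N)$. Put $\mathcal K=\{v\in\mathbb R^d:\|v\|\le2\}$. There are points $v_1,\dots,v_N\in\mathcal K$ and priors $\mu_0,\mu_1$ on $\mathcal K$ such that:

1. Almost surely, $\max_j\langle v_j,v\rangle\le\frac14$ under $\mu_0$ and $\max_j\langle v_j,v\rangle\ge\frac12$ under $\mu_1$.
2. Suppose arm $j$ has Bernoulli rewards of mean $\frac12+\epsilon\langle v_j,v\rangle$. For every deterministic adaptive strategy making $n\le10^{-4}d\log N/\epsilon^2$ pulls, the outcome laws under the two priors have total variation distance at most $\frac14$.

*Proof.* For large $d$ we have $\epsilon\le1/16$, so all means lie in $[\frac14,\frac34]$. Let $\mu$ be $\mathcal N(0,I/d)$ conditioned on $\mathcal K$.

*Choice of points.* The sets $\{v:Q(v)>0\}$, for polynomials $Q$ of degree at most two, have VC dimension at most $\binom{d+2}2$. For a class of VC dimension $D$, the expected uniform error of an $N$-sample empirical measure is $O(\sqrt{D/N})$ [25, Theorem 8.3.23]. Hence there are $v_1,\dots,v_N\in\mathcal K$ whose empirical measure $\hat\mu$ satisfies
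$$
\sup_{\deg Q\le2}|\hat\mu(Q>0)-\mu(Q>0)|\le c_1d/\sqrt N, \tag{14}
$$
with $c_1$ absolute. This choice does not depend on the strategy.

Now fix a strategy. Let $p_v(y)$ be the probability of the outcome string $y\in\{0,1\}^n$ under $v$. Put
$$
\bar p=\int p_v\,d\mu,\qquad\hat p=\int p_v\,d\hat\mu,\qquad f_y(v)=p_v(y)/\bar p(y).
$$

*Information bound.* Under $\mu$, every posterior density is proportional to $e^{-d\|v\|^2/2}$ times a log-concave function. That function is the indicator of $\mathcal K$ times a product of positive affine functions. For any such density, the Brascamp–Lieb inequality [26] gives $\operatorname{Var}\langle u,v\rangle\le\|u\|^2/d$.

The posterior variance of any arm's mean is therefore at most $4\epsilon^2/d$. Combine the chain rule with
$$
\mathrm{KL}(\mathrm{Ber}(s)\,\|\,\mathrm{Ber}(s'))\le\frac{(s-s')^2}{s'(1-s')}.
$$
For $v\sim\mu$ and $y\sim p_v$, the mutual information then satisfies
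$$
\mathbb E\log f_y(v)\le22n\epsilon^2/d\le0.0022\log N.
$$
The negative part of $\log f_y(v)$ has expectation at most one, because $s\log(1/s)\le1$. With $A=N^{1/4}$, Markov's inequality gives
$$
\Pr(f_y(v)>A)\le0.009+4/\log N. \tag{15}
$$

*Passage to the finite prior.* Up to a constant, $\log f_y(v)$ is a sum of $n$ terms $\log(1+s)$, each with $s$ linear in $v$ and $|s|\le8\epsilon\le\frac12$. In this range, $|\log(1+s)-s+s^2/2|\le|s|^3$. So some polynomial $Q_y$ of degree at most two satisfies, on $\mathcal K$,
$$
|\log f_y-Q_y|\le\rho:=512n\epsilon^3\le0.0512.
$$

Set $g_y=\min\{e^{Q_y-\rho},A\}$. Then $e^{-2\rho}\min\{f_y,A\}\le g_y\le f_y$. Integrating (14) over the superlevel sets of $g_y$ gives
$$
\frac{\hat p(y)}{\bar p(y)}\ge\int g_y\,d\hat\mu\ge\int g_y\,d\mu-c_1dN^{-1/4}.
$$
Since $\int g_y\,d\mu\le1$ and $N\ge d^5$,
$$
1-\mathrm{TV}(\bar p,\hat p)=\sum_y\bar p(y)\min\Big\{1,\frac{\hat p(y)}{\bar p(y)}\Big\}\ge e^{-2\rho}\Pr(f_y(v)\le A)-c_1d^{-1/4}.
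$$
By (15), $\mathrm{TV}(\bar p,\hat p)\le0.12+o(1)$, uniformly as $d\to\infty$.

*The two priors.* Let $\mu_0$ be $\mu$ conditioned on $\max_j\langle v_j,v\rangle\le\frac14$. The unconditioned Gaussian gives $\mathcal K$ probability at least $\frac34$. By the Gaussian tail bound, the removed mass is at most $\frac43Ne^{-d/128}=o(1)$.

Let $\mu_1$ be $\hat\mu$ conditioned on $\|v\|^2>\frac12$. By (14) and concentration of $\|v\|^2$, the removed mass is again $o(1)$. Under $\mu_1$, the parameter is one of the $v_j$, so property 1 holds.

Conditioning changes each outcome law in total variation by at most the removed mass. This proves property 2 for large $d$. ∎

*Proof of Theorem 2.* Within each path $r$, form eight blocks with parameters
$$
d'=\lfloor d_r/8\rfloor-1,\qquad N'=\big\lfloor\min\{N_r/8,\ e^{d'/200}\}\big\rfloor.
$$
If $d_0$ is large, these meet the size conditions of Lemma 6, and $d'\log N'\ge c_2d_r\log N_r$ for an absolute $c_2>0$.

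For block $j$, write $\Lambda_j=d'\log N'$. Put $\Lambda'=\sum_j\Lambda_j$ and $\tau_j=\Lambda_j/\Lambda'$. Then $c_2\Lambda\le\Lambda'\le\Lambda$ and $\tau_j\le\frac18$. Choose
$$
\epsilon=\frac1{200}\sqrt{\Lambda'/T}.
$$
Since $T\ge\Lambda^3$, we have $\epsilon\le1/\Lambda_j$. The sample limit in Lemma 6 is $10^{-4}\Lambda_j/\epsilon^2=4\tau_jT\le T/2$.

Give each block its own $d'+1$ coordinates. On them, use the arms $(1,v_1),\dots,(1,v_{N'})$ from Lemma 6 and the parameter $(\frac12,\epsilon v)$. Arms vanish outside their block. All the required size, norm and reward bounds hold.

Under $\mathbb P_0$, draw the block parameters independently from their priors $\mu_0$. Under $\mathbb P_j$, use $\mu_1$ for block $j$ instead. Let $n_j$ count the pulls in block $j$. Some $j$ has $\mathbb E_0n_j\le\tau_jT$, so the event $E=\{n_j\le4\tau_jT\}$ satisfies $\mathbb P_0(E)\ge\frac34$.

Condition on the learner's randomness and on the parameters and reward randomness of all other blocks. The learner is then a deterministic adaptive strategy on block $j$. Whether $E$ occurs is determined by its first $\lfloor4\tau_jT\rfloor$ outcomes there, padded with dummy pulls if necessary. Lemma 6 gives $\mathbb P_j(E)\ge\frac12$.

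Under $\mathbb P_j$, every pull outside block $j$ has gap at least $\epsilon/4$. On $E$, there are at least $T/2$ such pulls. With fixed arm sets and no attacks, the benchmark plays the best arm throughout. The expected regret under $\mathbb P_j$ is therefore at least
$$
\frac{\epsilon T}{16}=\frac{\sqrt{\Lambda'T}}{3200}\ge c\sqrt{\Lambda T}.
$$
Some fixed choice of parameters attains at least this average. ∎

## References

[1] Y. Huang, L. Wang, and J. Xu, "Quantum entanglement path selection and qubit allocation via adversarial group neural bandits," arXiv:2411.00316, 2024.

[2] Y. Huang, L. Zhang, and J. Xu, "Adversarial group linear bandits and its application to collaborative edge inference," *IEEE INFOCOM*, 2023.

[3] S. Shi and C. Qian, "Concurrent entanglement routing for quantum networks: Model and designs," *ACM SIGCOMM*, 2020.

[4] Y. Zhao and C. Qiao, "Redundant entanglement provisioning and selection for throughput maximization in quantum networks," *IEEE INFOCOM*, 2021.

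[5] B. Bell, I. G. Mendoza Estrada, A. Trügler, and P. Erker, "When routes run out: Adversarial co-learning and explainable robustness in quantum repeater networks," arXiv:2607.09378, 2026.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[7] D. Zhou, L. Li, and Q. Gu, "Neural contextual bandits with UCB-based exploration," *ICML*, 2020; arXiv:1911.04462.

[8] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," *COLT*, 2012.

[9] Y.-J. Zhang, H. Qiu, J. Scarlett, and K. Jamieson, "Near-optimal regret in adversarial kernel bandits," arXiv:2605.26585, 2026.

[10] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," *COLT*, 2017.

[11] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," *NeurIPS*, 2020.

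[12] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *J. Mach. Learn. Res.*, 2002.

[13] M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini, "Finite-time analysis of kernelised contextual bandits," *UAI*, 2013.

[14] P. Kassraie and A. Krause, "Neural contextual bandits without regret," *AISTATS*, 2022.

[15] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

[16] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, 2022.

[17] P. G. Sessa, I. Bogunovic, M. Kamgarpour, and A. Krause, "No-regret learning in unknown games with correlated payoffs," *NeurIPS*, 2019.

[18] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," *NeurIPS*, 2015.

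[19] J. Kwon and V. Perchet, "Gains and losses are fundamentally different in regret minimization: The sparse case," *J. Mach. Learn. Res.*, 2016.

[20] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," *COLT*, 2019.

[21] A. Maiti, Y. Xu, and K. Jamieson, "On the power of adaptivity for ε-best arm identification in linear bandits," arXiv:2605.15663, 2026.

[22] "Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity," arXiv:2612.11476, 2026.

[23] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[24] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[26] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.
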